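# A Short Proof of the Iteration Bound for the Piecewise Linear Relaxation Method in Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiao, Wang and Shen gave an image space branch-and-bound algorithm for minimizing a product of real powers of positive affine functions over a polytope. They proved its convergence and bounded its number of iterations. We give a short, self-contained proof of both results, with the same constants. One application of the mean value inequality bounds every piece of the relaxation, and one count in a binary tree handles branching and region reduction together. For a fixed problem with $p$ factors, the proof also improves the bound from $O(\epsilon^{-p})$ to $O(\epsilon^{-p/2})$, where $\epsilon$ is the tolerance for the logarithm of the objective. Two necessary corrections are made to the printed formulation: lower bounds are computed from the piecewise linear relaxation itself, and the ceilings in the iteration bound are truncated at zero.

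**Key words:** *multiplicative programming, branch-and-bound, piecewise linear relaxation, region reduction, iteration bound*

**Mathematics Subject Classification:** *90C26, 65K05*

## 1 Introduction

We consider the multiplicative program

$$
(\mathrm{MP}):\quad \min\ f(x)=\prod_{j=1}^p\Big(\sum_{i=1}^n c_{ji}x_i+d_j\Big)^{\gamma_j}\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b\}.
$$

Here $X$ is nonempty and bounded, and every affine factor is positive on $X$. The real exponents $\gamma_j$ may have either sign. We exclude the trivial case in which they all vanish.

The problem arises in finance and engineering design (see the references in [6]), and it is NP-hard [9]. Many algorithms for it branch in a space whose dimension depends only on the number of factors. Kuno [8] treated products of affine functions by taking logarithms and using chord underestimators, a device that goes back to Falk and Soland [5]. For general exponents, Jiao, Wang and Shen [6] combined a piecewise linear relaxation with bisection and region reduction. Jiao, Wang, Yin and Shang [7] analyzed a related algorithm with a parametric linear relaxation. Zhang [11] studied a simplicial algorithm and estimated its complexity through volumes of simplices.

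Our subject is the main result of [6], Theorem 3.8, together with its companion on global convergence, Theorem 3.5. Let $[l_j^0,u_j^0]$ be the range of the $j$th affine factor on $X$, and let $\beta=\max_j|\gamma_j|/l_j^0$. The result is that the algorithm minimizes $\ln f$ to within $\epsilon>0$ in at most

$$
M=2^{\sum_{j=1}^p\left\lceil\log_2\frac{p\beta(u_j^0-l_j^0)}{\epsilon}\right\rceil_+}-1 \tag{1.1}
$$

iterations. For $a\ge0$, the symbol $\lceil\log_2a\rceil_+$ denotes the least integer $m\ge0$ with $a\le2^m$.

Two points in [6] need correction before any proof is possible. First, the ceilings count bisections but are printed without truncation, and Section 4 shows that the formula then fails. Second, the linear program offered as an equivalent form of the relaxation is unbounded when some exponent is positive. We therefore use the relaxation itself (Remark 2.2).

The only earlier proof of (1.1) for this algorithm known to us is the one in [6]. It computes the maximal chord and tangent errors on each half of an interval, shows that they agree, and estimates them by a chain of inequalities. It then follows the successive deletion of a family of rectangles, assuming that edges are exactly halved. Our proof is simpler in three respects:

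(i) All chords and tangents are estimated at once, and no maximal error is computed.

(ii) The count uses only the depth of the search tree, so the order of deletion is irrelevant and region reduction is covered automatically.

(iii) The same estimate and the same count give convergence, the bound (1.1), and the improved bound $O(\epsilon^{-p/2})$.

The algorithm and the relaxation are those of [6], and the general principles that we use are also known. For complexity bounds obtained from the depth or the levels of a search tree, see Straub et al. [10] and Dym and Kovalsky [4]. For second-order relaxation errors and their effect on branch-and-bound, see [1, 2, 3]. Our contribution is the short argument for this algorithm, which relies on no result from these papers.

Section 2 estimates the relaxation error. Section 3 describes the algorithm and proves its convergence and the iteration bounds. Section 4 contains the example, and Section 5 concludes.

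## 2 Piecewise Linear Relaxation

Let $Y$ be the image of $X$ under the map $t_j=\sum_i c_{ji}x_i+d_j$, $j=1,\dots,p$. It is a polytope contained in $T^0=\prod_j[l_j^0,u_j^0]$, and each $l_j^0$ is positive by compactness. Taking logarithms turns (MP) into

$$
(\mathrm{EP1}):\quad v=\min_{t\in Y}s(t),\qquad s(t)=\sum_{j=1}^p\gamma_j\ln t_j .
$$

As in [6], a point $t\in Y$ is *$\epsilon$-optimal* if $s(t)\le v+\epsilon$. Each point of $Y$ computed below comes with a preimage $x\in X$, which we omit from the notation. For an $\epsilon$-optimal point, this preimage satisfies $f(x)\le e^\epsilon\min_Xf$.

Let $T=\prod_j[l_j,u_j]\subseteq T^0$ be a rectangle, and put $\Delta(T)=\max_j(u_j-l_j)$. To an edge with $l_j<u_j$ we attach four affine functions. Two of them, $C_{1j}$ and $C_{2j}$, are the chords of the logarithm over the two halves of the edge, extended to the whole edge. If $\sigma_{1j},\sigma_{2j}$ are their slopes, the other two are the parallel tangents

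$$
G_{ij}(z)=\sigma_{ij}z-1-\ln\sigma_{ij},\qquad i=1,2,
$$

which touch the logarithm at $z=1/\sigma_{ij}$. Set

$$
\delta_j^l=\min\{C_{1j},C_{2j}\},\qquad \delta_j^u=\min\{G_{1j},G_{2j}\}.
$$

If $l_j=u_j$, set $\delta_j^l=\delta_j^u=\ln l_j$. When $T$ meets $Y$, the relaxation of [6] is

$$
(\mathrm{RP}):\quad LB(T)=\min_{t\in T\cap Y}\phi_T(t),\qquad
\phi_T(t)=\sum_{\gamma_j>0}\gamma_j\delta_j^l(t_j)+\sum_{\gamma_j<0}\gamma_j\delta_j^u(t_j).
$$

We write $t(T)$ for the computed minimizer.

**Theorem 2.1.** *For every rectangle $T\subseteq T^0$ and every $t\in T$,*

$$
0\le s(t)-\phi_T(t)\le\sum_{j=1}^p|\gamma_j|\frac{(u_j-l_j)^2}{l_ju_j}. \tag{2.1}
$$

*In particular, if $T$ meets $Y$ and $\Delta(T)\le h$ with $h>0$, then*

$$
s(t(T))-LB(T)<p\beta h. \tag{2.2}
$$

*Proof.* Edges of length zero contribute no error. Fix an edge $[l,u]$ with $l<u$, dropping the index $j$, and let $z\in[l,u]$. By concavity, both tangents lie above the logarithm, and the chord of the half containing $z$ lies below it at $z$. Hence $\delta^l(z)\le\ln z\le\delta^u(z)$, which gives the left inequality in (2.1).

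On $[l,u]$ the derivative of the logarithm lies in $[1/u,1/l]$, and therefore so do the slopes $\sigma_i$. Let $L$ be any of the four lines. Then $\ln-L$ has a zero in $[l,u]$, at the midpoint or at $1/\sigma_i$, and its derivative on $[l,u]$ is at most $1/l-1/u$ in absolute value. Thus

$$
|\ln z-L(z)|\le\Big(\frac1l-\frac1u\Big)(u-l)=\frac{(u-l)^2}{lu}.
$$

Each of $\delta^l(z)$ and $\delta^u(z)$ is such a value $L(z)$. Multiplying by $|\gamma_j|$ and summing proves (2.1).

If $\Delta(T)\le h$, the $j$th term of the sum is at most $\beta h(1-l_j/u_j)<\beta h$. Taking $t=t(T)$ gives (2.2). □

**Remark 2.2.** In [6], (RP) is rewritten as a linear program (LRP) that minimizes $\sum_j\gamma_j\lambda_j$, with each $\lambda_j$ bounded above by the two relevant lines. This is exact for $\gamma_j<0$. For $\gamma_j>0$ it allows $\lambda_j\to-\infty$, so the lower bounds must be taken from (RP).

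One can solve (RP) by choosing one of the two chords for each positive exponent, solving the resulting linear program, and taking the best of all choices. Alternatively, one can replace $\delta_j^l$ by the single chord over $[l_j,u_j]$, which leaves one linear program per rectangle. That chord lies below the logarithm on the edge, meets it at $l_j$, and has slope in $[1/u_j,1/l_j]$. Hence Theorem 2.1 and all results of Section 3 hold for this variant too, with the same proofs.

## 3 The Algorithm and its Analysis

### 3.1 Branching rule

A rectangle is *bisected* by cutting a longest edge at its midpoint. This produces two closed rectangles, its *halves*. Ties may be broken arbitrarily.

### 3.2 Region reduction

The *incumbent* is the best point of $Y$ found so far, and $UB$ is its value under $s$. A *reduction* replaces a rectangle by a closed subrectangle, possibly empty, and removes only points with $s(t)>UB$. We allow any such rule.

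The rule of [6] is of this kind. For $t\in T$ and every index $\varrho$,

$$
s(t)\ge\gamma_\varrho\ln t_\varrho+\sum_{j\ne\varrho}\min\{\gamma_j\ln l_j,\gamma_j\ln u_j\}.
$$

The tests in [6] shorten an edge or delete the whole rectangle, and they remove only points at which this right-hand side exceeds $UB$.

### 3.3 Branch-reduction-bound algorithm

**Step 0.** Fix $\epsilon\ge0$ and set $k=0$. Solve (RP) over $T^0$ and take $t(T^0)$ as the incumbent. Set $Q=\emptyset$ if $UB-LB(T^0)<\epsilon$, and $Q=\{T^0\}$ otherwise.

**Step 1.** If $Q=\emptyset$, stop and return the incumbent. Otherwise remove from $Q$ a rectangle $T^k$ with the least lower bound, and bisect it.

**Step 2.** Reduce both halves, and discard any that does not meet $Y$.

**Step 3.** For each remaining half $T$, solve (RP) and add $T$ to $Q$. If $s(t(T))<UB$, make $t(T)$ the incumbent.

**Step 4.** Delete from $Q$ every $T$ with $UB-LB(T)\le\epsilon$. Increase $k$ by one and go to Step 1.

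An *iteration* is one pass through Steps 1–4, so it contains exactly one bisection. In [6] the constraint $\phi_T\le UB$ is also added to the relaxation. It affects the minimum only when $LB(T)>UB$, and such a rectangle is deleted in Step 4 without changing the incumbent.

Steps 0, 3 and 4 ensure that, whenever Step 1 begins,

$$
LB(T)+\epsilon\le UB\le s(t(T))\qquad\text{for every }T\in Q. \tag{3.1}
$$

The following count is the basis of both theorems below.

**Lemma 3.1.** *For $h>0$, let $m_j=\lceil\log_2((u_j^0-l_j^0)/h)\rceil_+$ and $D=\sum_jm_j$. At most $2^D-1$ iterations bisect a rectangle $T$ with $\Delta(T)>h$.*

*Proof.* The rectangles form a binary tree with root $T^0$, in which the children of a bisected rectangle are its reduced halves. Suppose that $T$ is bisected, has depth $r$, and satisfies $\Delta(T)>h$. The $r+1$ rectangles on the path from $T^0$ to $T$ all contain $T$, so in each of them the edge that is cut is longer than $h$.

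After $m_j$ cuts in coordinate $j$ along this path, the $j$th edge has length at most $h$. Hence at most $m_j$ of the $r+1$ cuts are in coordinate $j$, and $r+1\le D$. A binary tree has at most $2^D-1$ nodes of depth less than $D$. □

### 3.4 Global convergence

**Theorem 3.2.** *Let $\epsilon\ge0$. If the algorithm stops, it returns an $\epsilon$-optimal point. Otherwise, every accumulation point of the incumbents, or of the points $t(T^k)$, solves* (EP1), *and every accumulation point of their preimages solves* (MP).

*Proof.* Fix a minimizer $t^*$ of (EP1). A point $t\in Y$ is discarded only if $s(t)\ge UB-\epsilon$. For reductions this holds by definition, and for the deletions in Steps 0 and 4 it follows from $s(t)\ge LB(T)$. Since $UB$ never increases, at the start of Step 1 either $UB\le v+\epsilon$ or $t^*$ lies in a member of $Q$. If $Q=\emptyset$, the first alternative holds, which proves the first claim.

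Suppose that the algorithm does not stop. Both alternatives give $LB(T^k)\le v$, the first by (3.1) and the second by the choice of $T^k$. Given $h>0$, Lemma 3.1 shows that $\Delta(T^k)\le h$ for all large $k$. For these $k$, (3.1) and (2.2) yield

$$
v\le UB\le s(t(T^k))<LB(T^k)+p\beta h\le v+p\beta h.
$$

Thus $UB$ and $s(t(T^k))$ tend to $v$. The remaining claims follow because the objectives are continuous and the feasible sets are closed. □

### 3.5 Computational complexity

**Theorem 3.3.** *For every $\epsilon>0$, the algorithm returns an $\epsilon$-optimal point after at most $M$ iterations, where $M$ is given by* (1.1).

*Proof.* Put $h=\epsilon/(p\beta)$. By (3.1), every bisected rectangle satisfies $s(t(T))-LB(T)\ge\epsilon=p\beta h$. By (2.2), it therefore has $\Delta(T)>h$. Lemma 3.1 now bounds the number of iterations by $2^D-1=M$, and the returned point is $\epsilon$-optimal by Theorem 3.2. □

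Keeping the square in (2.1) improves the dependence on $\epsilon$.

**Corollary 3.4.** *Let $\kappa=\max_j|\gamma_j|/(l_j^0)^2$. For every $\epsilon>0$, the number of iterations is also at most*

$$
\prod_{j=1}^p\max\Big\{1,\ 2(u_j^0-l_j^0)\sqrt{p\kappa/\epsilon}\Big\}-1 .
$$

*For a fixed problem, this is $O(\epsilon^{-p/2})$ as $\epsilon\to0$.*

*Proof.* Put $h=\sqrt{\epsilon/(p\kappa)}$. If $\Delta(T)\le h$, each nonzero term of the sum in (2.1) is at most $\kappa h^2l_j/u_j<\epsilon/p$. So (3.1) again forces $\Delta(T)>h$ for every bisected rectangle. Apply Lemma 3.1 and the inequality $2^{m_j}\le\max\{1,2(u_j^0-l_j^0)/h\}$. □

## 4 An Example

The truncation in (1.1) cannot be omitted. For $\theta>0$, consider

$$
\min\ x_1^{-1}x_2\quad\text{s.t.}\quad 1\le x_1\le2,\quad 1\le x_2\le1+\theta .
$$

Here $p=2$ and $\beta=1$. All chords and tangents have positive slope, so $t(T^0)=(2,1)$. The gap $UB-LB(T^0)$ in Step 0 is therefore at least $g=\delta_1^u(2)-\ln2$. This number does not depend on $\theta$, and it is positive because neither tangent touches the logarithm at $2$.

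Fix $0<\epsilon<g$. The algorithm performs at least one iteration for every $\theta>0$. With ordinary ceilings, however, the expression in (1.1) tends to $-1$ as $\theta\to0$. Whenever the ordinary ceilings are all nonnegative, (1.1) is exactly the bound printed in [6].

## 5 Conclusion

With the two corrections described in the introduction, the convergence theorem and the iteration bound of [6] follow from two facts. A rectangle that is bisected must have a long edge, and rectangles with a long edge occur only in the first levels of a binary tree. The argument allows exponents of either sign and any reduction rule as in Section 3.2. It also gives $O(\epsilon^{-p/2})$ iterations for a fixed problem. We do not claim that this exponent is optimal.
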